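# Non-Quadratic Regularizers Reveal All Features in Vertical Federated Learning with Backward Updating

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated learning (VFL) with backward updating, a label holder broadcasts one sample index and one scalar per round. The features are thought to stay hidden because rotating the data and the model together preserves every inner product. However, a coordinate-wise regularizer need not respect the rotation. We ask how many datasets are consistent with the messages of one honest run of logistic regression. In a broad class of smooth algebraic regularizers, we prove that ridge is the only one that leaves infinitely many. With any other, the messages determine the $n\times d$ data matrix up to the order and signs of its columns. This holds for every matrix without zero rows or columns, for almost every step size and secret initialization. For generic data, zero initialization and $\log n\ll d\ll n$, the threshold is $(1+o(1))nd$ rounds. For regularizers with bounded derivative, the leakage persists under unknown, adversarial bounded delays. The results are information-theoretic. They rest on the Ax–Schanuel theorem, which shows that honest messages are algebraically independent.

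## 1 Introduction

In VFL, several parties hold different features of the same samples and train one model. The VFB² framework of Zhang, Gu, Deng and Huang (2021) lets parties without labels take part. An active party aggregates the prediction for a sample and broadcasts the derivative of the loss, and every party then updates its own weights asynchronously. The security analysis of VFB² (Lemma 1 and Theorem 7 there) relies on the identity $w^\top x=(Uw)^\top(Ux)$ for orthogonal $U$, which gives one observed inner product infinitely many explanations.

Later work extended this argument to entire runs of unregularized gradient descent (Hu et al. 2022, Theorem 3.6; Ye et al. 2022, Theorem 1; Semenov et al. 2024, Lemma 1). Exact reconstruction results accordingly need something more: a victim with a single feature (Hu et al. 2022), binary features (Ye et al. 2022), on the order of $d^2$ known entries (Li et al. 2021), or a coordinator who helps to decrypt (Weng et al. 2020). Semenov et al. observe that Adam breaks the invariance, but derive no reconstruction theorem from this.

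Yet VFB² allows general regularizers, and its nonconvex classification experiments use $\frac\lambda2\sum_j w_j^2/(1+w_j^2)$, which is not rotation invariant. Does any ambiguity survive in such a run? Losing one symmetry does not settle this. An honest party sees a single trajectory, cannot choose the messages, and knows neither the other parties' weights nor their delays.

Our contributions are the following.

- We prove a dichotomy. Ridge hides a rotation forever, while every other regularizer in our class reveals the whole data matrix (Theorem 1). The data may be discrete, sparse or rank deficient. To our knowledge, this is the first identification of an arbitrary multi-feature matrix from the messages of an honest linear VFL run, with no prior on the data.
- We find the sharp threshold of one message per matrix entry (Theorem 2).
- We show that unknown delays, inconsistent reads and out-of-order updates do not restore the ambiguity (Theorems 3 and 4).

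**Notations.** The matrix $X=(x_{ij})\in\mathbb R^{n\times d}$, with $n\ge2$, has rows $x_i$. Intervals of rounds are sets of integers. Scalar functions act on vectors coordinate-wise. "Almost every" refers to Lebesgue measure, and $\operatorname{trdeg}$ is transcendence degree.

## 2 Problem Formulation

Let $X$ collect the features of all parties and let $y_i\in\{-1,1\}$. For a fixed $\lambda>0$, the parties solve

$$\min_{w\in\mathbb R^d}\ \frac1n\sum_{i=1}^n\log\big(1+e^{-y_iw^\top x_i}\big)+\lambda\sum_{j=1}^d g(w_j).$$

They run VFB²-SGD with step size $\gamma>0$ from initial weights $w^0$. Number the rounds in the order in which the scalars $\vartheta_t$ are computed, and let $i_t$ be the sample of round $t$. With $\phi=\gamma\lambda g'$ and the *inputs* $u_t=-\gamma\vartheta_t$, the run is

$$z_t=\sum_{j}x_{i_tj}\Big(w^0_j+\sum_{r\in A_j(t)}\Delta_{r,j}\Big),\qquad \vartheta_t=\frac{-y_{i_t}}{1+e^{y_{i_t}z_t}},\tag{1}$$

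$$\Delta_{t,j}=u_tx_{i_tj}-\phi\Big(w_j^0+\sum_{r\in B_j(t)}\Delta_{r,j}\Big).\tag{2}$$

Here $A_j(t)$ is the set of updates of coordinate $j$ visible to the $t$-th aggregation. The set $B_j(t)$ contains those that update $t$ *reads* when it evaluates the regularizer. Together these sets form the *schedule*.

**Definition 1.** A schedule, given for all $t\ge1$, is *$\tau$-bounded* if for every $j$ and $t$:

1. $A_j(t)$ and $B_j(t)$ contain $[1,t-\tau-1]$;
2. the reading relation has no cycles or loops;
3. every update in $A_j(t)$, and every update that it reads directly or indirectly, has index below $t$.

Since $t\in A_j(t+\tau+1)$, these conditions give $B_j(t)\subseteq[1,t+\tau]$.

A coordinate is *delay-free* if $A_j(t)=B_j(t)=[1,t-1]$ for all $t$. The run is *sequential* if every coordinate is delay-free, which is the case $\tau=0$. With $h(w)=w-\phi(w)$ and $w_1=w^0$, it then reads

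$$z_t=w_t^\top x_{i_t},\qquad w_{t+1}=h(w_t)+u_tx_{i_t}.\tag{3}$$

We study the following problem.

**Given:** The messages $(i_t,\vartheta_t)_{t\le T}$, the form of the loss, and $g,\lambda,\gamma,\tau$.

**Find:** All *competitors*, meaning triples of a matrix $\tilde X\in\mathbb R^{n\times d}$, initial weights $\tilde w^0$ and a $\tau$-bounded schedule that produce the same messages.

**Identifiability:** The messages *determine* $X$ if every competitor's matrix equals $X$ up to the order and signs of its columns.

For even $g$ this remaining ambiguity is unavoidable. The sign of $\vartheta_t$ gives the label (Zhao, Mopuri and Bilen 2020), and its magnitude then gives $z_t$. So a competitor is a system that produces the same predictions $z_t$ from the same inputs $u_t$.

## 3 Identification Framework

The proofs have three components.

**Generic Messages:** The predictions are algebraic functions of the data and the inputs. The only transcendental operation is the exponential in (1). The theorem of Ax (1971) then shows that the inputs of an honest run satisfy no algebraic relation, just as if they had been drawn at random. Marcotte and Bruna (2026) use Ax's theorem for interpolation by attention networks, with the same device of adjoining exponentials of the coordinates.

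**Counting Argument:** A competitor with $N$ free parameters can destroy the independence of at most $N$ inputs. On any stretch of the remaining rounds, its agreement with the true run must be an identity in the inputs. This adapts the dimension counting of Sontag (2002), who treats independent, randomly chosen experiments, to one closed-loop trajectory.

**Separation of Coordinates:** In such an identity, each feature contributes a shifted and dilated copy of $\phi$. We separate the copies by their complex singularities, a method from neural network identifiability (Albertini, Sontag and Maillot 1993; Fefferman 1994). Under delays the copies are nested in an unknown way, so we first isolate a feature by sending the inputs to infinity along a hyperplane.

## 4 Theoretical Analysis

This section states the results. All proofs are in the Supplementary Materials.

**Assumption 1.** The function $g$ is even and $g''(0)\neq0$. Its derivative $g'$ is real-analytic, has a semialgebraic graph, and is $L_g$-Lipschitz.

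**Assumption 2.** The derivative $g'$ is bounded.

The regularizer $w^2/(2(1+w^2))$ of Zhang et al., the Cauchy penalty $\log(1+w^2)$ and the smoothed absolute value $\sqrt{1+w^2}$ satisfy both assumptions. Ridge, and its sum with any of these, satisfies Assumption 1.

We first record two standard obstructions.

**Proposition 1.** Let Assumption 1 hold.

(a) If $g$ is quadratic and the run is sequential, then $(XU,U^\top w^0)$ is a competitor for every orthogonal $U$ and every $T$.

(b) Fix everything except $X$. If $T<nd$, then almost every $X$ has a continuum of competitors with the same initial weights and schedule.

### 4.1 Identifiability for Sequential Runs

Call round $t$ *informative* if $i_t=i_{t+2}$, or if the rows $x_{i_t}$ and $x_{i_{t+2}}$ have no zero entries.

**Theorem 1.** Let $g$ be non-quadratic and satisfy Assumption 1. Fix any labels and any $X$ with no zero row or column. For almost every $(\gamma,w^0)$ with $0<\gamma<1/(\lambda L_g)$, the following holds for all index sequences. Suppose that $[1,T-2]$ splits into three consecutive intervals such that each sample is used

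- in at least $4d+1$ informative rounds of the first,
- in at least one round of the second, and
- in at least one informative round of the third.

Then the messages of the sequential run determine $X$. They also determine $w^0$, up to the same signed permutation.

**Remark 1.** For $d\geq2$, Proposition 1(a) and Theorem 1 give the dichotomy. If $X$ has no zero entry, then $4d+3$ passes over the data and two more rounds suffice.

The constant can be made optimal. Call round $t<T$ a *repeat* if $i_t=i_{t+1}$, or if $\{i_t,i_{t+1}\}=\{i_s,i_{s+1}\}$ for some $s<t$. Let $r_i$ count the repeats with $i\in\{i_t,i_{t+1}\}$, and let $m_i$ count the rounds in $[2,T-2]$ that use sample $i$.

**Theorem 2.** Let $g$ be non-quadratic and satisfy Assumption 1. Fix any labels and any $0<\gamma<1/(\lambda L_g)$. Consider sequential runs with the public initialization $w^0=\tilde w^0=0$. For almost every $X$, the messages determine $X$ whenever

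$$m_i>d+2r_i\quad\text{for all }i.$$

### 4.2 Identifiability for Asynchronous Runs

The schedule is now unknown, and a competitor may use a different one. With a single active party, that party's coordinates are delay-free, since it finishes its own update before the next aggregation. The first result covers this case.

A *sweep* is an interval containing three subintervals that each use every sample and are separated by at least $3\tau+1$ rounds.

**Theorem 3.** Let Assumptions 1 and 2 hold, and fix any labels and any $X$. For almost every $(\gamma,w^0)$, the following holds for all index sequences and $\tau$-bounded schedules. Suppose that each row of $X$ has a nonzero entry in a delay-free coordinate, and that $[1,T]$ contains $(n+1)d+1$ disjoint sweeps. Then every competitor satisfies:

(a) $\tilde X\tilde X^\top=XX^\top$;

(b) every nonzero column of either matrix is a multiple of a column of the other.

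If the $d$ matrices $\xi\xi^\top$, with $\xi$ a column of $X$, are linearly independent, then the messages determine $X$. This includes every $X$ of full column rank.

For generic data, fewer rounds suffice and any number of active parties is allowed. Let $\tau\ge1$ and cut the rounds into consecutive blocks of length $7\tau+4$. A block in $[1,T]$ is *good* if the sample of each of its rounds differs from the samples of the preceding $2\tau$ rounds. Let $G$ be the multigraph on the $n$ samples with one edge for each good block, joining the block's first two samples.

**Theorem 4.** Let Assumptions 1 and 2 hold, and fix any labels. For almost every $(X,\gamma,w^0)$, the following holds for all index sequences and $\tau$-bounded schedules. If $G$ is $(4d+1)$-edge-connected, then the messages determine $X$.

**Corollary 1.** Let the indices be independent and uniform, as in VFB²-SGD. The conditions on the index sequence hold with probability at least $1-\delta$ after the following numbers of rounds.

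| Setting | Rounds |
|---|---|
| Theorem 1, no zero entries | $O(n(d+\log(n/\delta)))$ |
| Theorem 1, in general | $O(n^2(d+\log(n/\delta)))$ |
| Theorem 3 | $O((nd+\log(1/\delta))(n\log n+\tau))$ |
| Theorem 4, with $n\ge44\tau^2$ | $O(\tau n(d+\log(n/\delta)))$ |

For fixed $\epsilon\in(0,1]$, if $d/\log n\to\infty$ and $d/n\to0$, the condition of Theorem 2 holds at $T=\lceil(1+\epsilon)nd\rceil$ with probability tending to one.

**Remark 2.** By Proposition 1(b), the threshold $nd$ in the last statement is sharp. For constant $\tau$ and $d\ge\log(n/\delta)$, the bound for Theorem 4 is optimal up to a constant factor.

## 5 Security Analysis

**Feature and model security:** The observer follows the protocol and does not collude, so the results apply in the weaker of the two threat models of Zhang et al. It uses only the backward messages, so masking the aggregation has no effect. Any active party can be the observer, as can a passive party that guesses that the loss is logistic. Lemma 1 of Zhang et al. concerns a single equation, and its conclusion fails for the whole run under their nonconvex regularizer.

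The observer need not know $d$. Whenever the messages determine a matrix without zero columns, no narrower matrix fits them, since it could be padded with zero columns.

**Scope:** Like the impossibility results above, ours assume exact arithmetic and unlimited computation. By compactness, bounded parameters that reproduce the messages closely enough must be close to the true matrix, up to signed permutation. We prove no rate for this and give no efficient reconstruction algorithm. The almost-everywhere statements also do not certify a particular numerical choice of the generic parameters.

## 6 Conclusion

Within the class of Assumption 1, the rotation that protects features in vertical logistic regression survives only under ridge regularization. Under the other regularizers, about one honest message per entry identifies generic data. When $g'$ is bounded, unknown bounded delays do not prevent identification. Efficient reconstruction, the SVRG and SAGA variants, and the necessity of the factor $\tau$ remain open.

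# Supplementary Materials

## A Preliminaries

For a field $K\subseteq\mathbb R$, call $F:\mathbb R^m\to\mathbb R$ *$K$-Nash* if it is real-analytic and its graph is defined by polynomial sign conditions with coefficients in $K$. By the Tarski–Seidenberg theorem (Bochnak, Coste and Roy 1998), such functions are closed under sums, products and composition. They have two further properties.

- **(N1)** $F(v)$ is algebraic over $K(v)$.
- **(N2)** If $F$ vanishes at a point whose coordinates are algebraically independent over $K$, then $F\equiv0$.

Both hold because a set defined by sign conditions over a field contains a neighborhood of each of its points whose coordinates are algebraically independent over that field.

We use the following case of Theorem 3 of Ax (1971).

**Ax–Schanuel Theorem.** Let $f_1,\dots,f_N$ be real-analytic on $\mathbb R^m$ and linearly independent over $\mathbb Q$ modulo constants. Then

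$$\operatorname{trdeg}_{\mathbb R}\mathbb R(f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})\ge N+\operatorname{rank}(\partial f_a/\partial p_l),$$

where the rank is the generic rank.

### A.1 Generic Messages

Let $p\in\mathbb R^m$ list the parameters for which a theorem says "almost every". Let $K\subset\mathbb R$ be a countable field containing all fixed parameters and the coefficients that define $g'$. For fixed indices and schedule, (1) and (2) give

$$z_t=Z_t(p,\vartheta_1,\dots,\vartheta_{t-1})$$

with $Z_t$ a $K$-Nash function. Each $z_t$ is therefore an analytic function of $p\in\mathbb R^m$. Call round $t$ *new* if this function is not a constant plus a rational linear combination of $z_1,\dots,z_{t-1}$.

**Lemma 1.** For almost every $p$, the coordinates of $p$ are algebraically independent over $K$, and $\vartheta_t$ is transcendental over $K(p,\vartheta_1,\dots,\vartheta_{t-1})$ for every new round $t$.

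**Proof of Lemma 1:** Fix $T$ and let $J$ be the set of new rounds up to $T$. Any other $z_t$ is a constant $c_t$ plus a rational combination of earlier $z_r$ with $r\in J$. Adjoin the numbers $e^{c_t}$ to $K$. For $t\notin J$, the function $e^{z_t}$ and each of its values are then algebraic over the field generated by $K$ and the corresponding $e^{z_r}$ with $r\in J$, $r<t$.

Each $z_t$ is algebraic over the function field $\mathbb R(p,(e^{z_r})_{r\in J})$. Indeed, at each $p$, one of the finitely many polynomials defining the graph of $Z_t$ is nonzero as a polynomial in its last variable and vanishes at $z_t(p)$. One polynomial does so on a set of positive measure, and analyticity turns this into a nontrivial identity.

Choose reals $\alpha_1,\dots,\alpha_m$ so that the functions $(z_t)_{t\in J}$ and $\alpha_lp_l$ are linearly independent over $\mathbb Q$ modulo constants. Each choice only has to avoid a countable set. By Ax's theorem, these functions and their exponentials generate a field of transcendence degree at least $|J|+2m$. That field is algebraic over the one generated by the $|J|+2m$ functions $p_l$, $e^{\alpha_lp_l}$ and $(e^{z_t})_{t\in J}$. These functions are therefore algebraically independent.

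Hence each nonzero polynomial over $K$ in $p$ and $(e^{z_t})_{t\in J}$ vanishes only on a null set, and there are countably many such polynomials. Since $\vartheta_t$ and $e^{z_t}$ generate the same field, the lemma follows. ∎

The first $T$ messages depend on only finitely many choices of indices and schedule. So one null set serves for all $T$, all index sequences and all schedules.

**Lemma 2.**

(a) In Theorems 1 and 3, every round is new.

(b) In Theorem 2, every round $t\ge2$ is new.

(c) In Theorem 4, every round of a good block is new.

**Proof of Lemma 2:** Suppose that $\sum_{s\le t}q_sz_s=c$ with $q_s\in\mathbb Q$ and $q_t=1$. Put $\nu=-\gamma\lambda g''(0)$.

(a) By induction, the earlier rounds are new. Lemma 1 for the field $K(c)$ and (N2) show that $\sum_sq_sZ_s=c$ holds with the $\vartheta_r$ as free variables. Take a delay-free $j$ with $x_{i_tj}\ne0$. Set all $\vartheta_r=0$ and differentiate in $w^0_j$ at $w^0=0$. This gives

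$$\sum_{s\le t}q_sx_{i_sj}(1+\nu)^{s-1}=0$$

for every $\nu$, although the leading coefficient is nonzero.

(b) Here $z_1=0$ and $\vartheta_1=-y_{i_1}/2$, so $z_2=u_1x_{i_1}^\top x_{i_2}$ is nonconstant. For $t\ge3$, induction makes $\vartheta_2,\dots,\vartheta_{t-1}$ free variables, as in (a). The coefficient of $\vartheta_{t-1}$ in the relation is then the nonzero polynomial $-\gamma x_{i_{t-1}}^\top x_{i_t}$, a contradiction.

(c) Differentiate the relation in $x_{i_t1}$ at $X=0$, and then in $w^0_1$ at $w^0=0$. We obtain

$$\sum_{s\le t:\ i_s=i_t}q_sP_s(\nu)=0,$$

where

$$P_s=1+\sum_{r\in A_1(s)}\delta_r,\qquad \delta_r=\nu\Big(1+\sum_{r'\in B_1(r)}\delta_{r'}\Big).$$

These are nonzero polynomials in $\nu$ with nonnegative coefficients. Any $s<t$ in the sum satisfies $s\le t-2\tau-1$. Hence $A_1(s)\subseteq B_1(t-\tau-1)$, while $t-\tau-1\in A_1(t)$. So $\deg P_t>\deg P_s$ for all such $s$, and the sum cannot vanish. ∎

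### A.2 Counting Argument

Fix $p$ as in Lemma 1 and fix any competitor. Put $k=K(p)$ and $F_t=k(u_1,\dots,u_t)$. Call round $t$ *fresh* if $u_t$ is transcendental over $F_{t-1}(\tilde X,\tilde w^0)$, and *spoiled* otherwise.

**Lemma 3.**

(a) At most $\operatorname{trdeg}_kk(\tilde X,\tilde w^0)$ new rounds are spoiled.

(b) Let $t\le T$ and let all rounds in $[s+1,t-1]$ be fresh. Keep $u_1,\dots,u_s$ fixed. Then the two systems give the same $z_t$ for all real values of $u_{s+1},\dots,u_{t-1}$.

**Proof of Lemma 3:** The numbers $e_t=\operatorname{trdeg}_{F_t}F_t(\tilde X,\tilde w^0)$ are nonnegative and nonincreasing. If $t$ is new and spoiled, computing the transcendence degree of $F_t(\tilde X,\tilde w^0)$ over $F_{t-1}$ in two ways gives $1+e_t=e_{t-1}$. This proves (a).

For (b), the difference of the two predictions is an $F_s(\tilde X,\tilde w^0)$-Nash function of the listed inputs. It vanishes at an algebraically independent point, so (N2) applies. ∎

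### A.3 Separation of Coordinates

**Lemma 4.** Let $g$ be non-quadratic and satisfy Assumption 1. The functions $v\mapsto\phi(c+av)$, for distinct pairs $(c,a)\in\mathbb R\times(0,\infty)$, are linearly independent modulo affine functions.

**Proof of Lemma 4:** The function $\phi$ is algebraic, so it continues analytically along every complex path that avoids a certain finite set. Being analytic on $\mathbb R$, it extends to a maximal strip $|\operatorname{Im}w|<H$ with $H>0$. An entire algebraic function is a polynomial, and an odd Lipschitz polynomial is linear. Hence $H<\infty$. By maximality and reflection, the line $\operatorname{Im}w=H$ carries a nonempty finite set of singular points. Let $\omega$ be the leftmost one.

In a nontrivial relation, take the terms with the largest $a$, and among them the term with the largest $c$. It is singular at $v_0=(\omega-c)/a$. Terms with smaller $a$ are holomorphic in a wider strip. A term with the same $a$ and a smaller $c$ has its argument at $v_0$ to the left of $\omega$, so it is regular there. The singularity cannot cancel. ∎

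Assumptions 1 and 2 together exclude quadratic $g$, so Lemma 4 also applies in Theorems 3 and 4.

**Proof of Proposition 1:** (a) The map $h$ is multiplication by a scalar, so induction on (3) gives $\tilde w_t=U^\top w_t$ and $\tilde z_t=z_t$.

(b) The analytic map $X\mapsto(\vartheta_1,\dots,\vartheta_T)$ attains its maximal rank on an open set of full measure. By the constant rank theorem, its fibers there have dimension at least $nd-T>0$. ∎

## B Analyses of Sequential Runs

In this section $h$ is odd and strictly increasing, because $\gamma\lambda L_g<1$.

**Lemma 5.** Let $t\le T-2$ be informative, and let $t$ and $t+1$ be fresh. Put $a=i_t$, and suppose that the $d$ pairs $(h(w_{t,j}),x_{aj})$ are distinct up to sign. Then there is a bijection $j\mapsto l$ from the support of $x_a$ to that of $\tilde x_a$ such that

$$\big(h(\tilde w_{t,l}),\tilde x_{al}\big)=\pm\big(h(w_{t,j}),x_{aj}\big).\tag{4}$$

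**Proof of Lemma 5:** Put $b=i_{t+2}$. Apply Lemma 3(b) to $z_{t+2}$ with $u_t=v$ and $u_{t+1}=0$. By (3), the function

$$\sum_jx_{bj}\,\phi\big(h(w_{t,j})+x_{aj}v\big)-\sum_l\tilde x_{bl}\,\phi\big(h(\tilde w_{t,l})+\tilde x_{al}v\big)$$

is affine in $v$. Drop the terms with zero slope, and use oddness to make the other slopes positive. By Lemma 4, each pair of shift and slope has the same total coefficient in the two sums.

If $a=b$, each coefficient equals its slope. So each pair occurs equally often in the two sums. If instead $x_a$ and $x_b$ have no zero entries, the first sum has $d$ distinct pairs with nonzero coefficients. The at most $d$ terms of the second sum must then match them one to one. ∎

**Lemma 6.** Suppose that $h(\tilde w_{t,l})=\sigma h(w_{t,j})$ with $\sigma=\pm1$, and that all rounds in $[s,t-1]$ are fresh. Then $\tilde x_{i_rl}=\sigma x_{i_rj}$ for all $r\in[s,t-1]$.

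**Proof of Lemma 6:** Since $h$ is odd and injective, $\tilde w_{t,l}=\sigma w_{t,j}$. That is,

$$\big[h(\tilde w_{t-1,l})-\sigma h(w_{t-1,j})\big]+u_{t-1}\big[\tilde x_{i_{t-1}l}-\sigma x_{i_{t-1}j}\big]=0.$$

By (N1), both brackets are algebraic over $F_{t-2}(\tilde X,\tilde w^0)$. As $u_{t-1}$ is not, both vanish. Now repeat with $t-1$ in place of $t$. ∎

### B.1 Proof of Theorem 1

Let the three intervals end at $T_1$, $T_2$ and $T-2$. Put $k_0=K(\gamma)$, which contains the entries of $X$. By Lemmas 1 and 2, the numbers $w^0_1,\dots,w^0_d,u_1,\dots,u_T$ are algebraically independent over $k_0$.

With the inputs fixed, $w_j^0\mapsto h(w_{t,j})$ is a strictly increasing $k_0(u_1,\dots,u_{t-1})$-Nash function. By (N1) and (N2), the numbers $w^0_j$ and $h(w_{t,j})$ are *interalgebraic* over this field: each is algebraic once the other is adjoined. In particular, the $d$ numbers $h(w_{t,j})$ are algebraically independent. So the distinctness hypothesis of Lemma 5 always holds.

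*Step 1: the entries of $\tilde X$ lie in $k_0$.* Let $R$ be the set of samples that have no informative round $t\le T_1$ with $t$ and $t+1$ fresh. By Lemma 5, the rows of $\tilde X$ outside $R$ have entries in $k_0$. By Lemma 3(a), at most $d|R|+d$ rounds are spoiled. Each spoiled round belongs to at most two pairs $\{t,t+1\}$, so

$$(4d+1)|R|\le2(d|R|+d).$$

This forces $R=\emptyset$.

*Step 2: all rounds after $T_1$ are fresh.* Say that $j$ is *linked* to $l$ if (4) holds at some round. Every column $j$ has a nonzero entry, so by Step 1 it is linked to some $l$ at a round $t\le T_1$.

Since $\tilde X$ has entries in $k_0$, the interalgebraicity above also holds for the competitor. A link at round $t$ therefore makes $w^0_j$ and $\tilde w^0_l$ interalgebraic over $k_0(u_1,\dots,u_{t-1})$. By the independence of the $w^0_j$, no $l$ is linked to two different $j$. Both systems have $d$ columns, so the links form a bijection, which we take to be the identity. All coordinates of $\tilde w^0$ are thus algebraic over $F_{T_1}$, and every later round is fresh.

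*Step 3: the columns agree.* Fix $j$ and choose an informative $t\in[T_2+1,T-2]$ with $x_{i_tj}\ne0$. Lemma 5 gives $h(\tilde w_{t,j})=\sigma h(w_{t,j})$ for some sign $\sigma$. Every sample occurs in $[T_1+1,T_2]$, so Lemma 6 gives $\tilde x_{ij}=\sigma x_{ij}$ for all $i$. Inverting (3) back to the first round gives $\tilde w^0_j=\sigma w^0_j$. ∎

### B.2 Proof of Theorem 2

The entries of $X$ are algebraically independent. So every round is informative, and the distinctness hypothesis of Lemma 5 holds.

Let $R$ be the set of samples that have no round $t\in[2,T-2]$ with $t$ and $t+1$ fresh. The rows of $\tilde X$ outside $R$ have entries in $k$. Let $N$ count the spoiled rounds in $[2,T]$, and put

$$S=\{t\in[2,T-2]:i_t\in R\},\qquad E=\{t\in S:\ t\text{ is fresh and }t+1\in S\}.$$

For each $t\in S$, either $t$ or $t+1$ is spoiled. Send $t\in S\setminus E$ to $t$ if it is spoiled, and otherwise to the spoiled round $t+1\notin S$. This map is injective, so

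$$\sum_{i\in R}m_i=|S|\le N+|E|.\tag{5}$$

We show that most rounds in $E$ cost the competitor a parameter. For $t\in E$, compare the coefficients of $u_t$ in $z_{t+1}$ using Lemma 3(b):

$$\tilde x_{i_t}^\top\tilde x_{i_{t+1}}=x_{i_t}^\top x_{i_{t+1}}.\tag{6}$$

Regard each $t\in E$ as an edge $\{i_t,i_{t+1}\}$ on $R$. No two elements of $E$ are consecutive, so sample $i$ has degree at most $m_i$. Deleting the repeats removes at most $\sum_{i\in R}r_i$ edges and leaves a simple graph.

Next, order $R$, and at each vertex keep at most $d$ edges to earlier vertices, deleting only the excess. A vertex $i$ with $b$ earlier and $b'$ later neighbors satisfies $(b-d)_++(b'-d)_+\le m_i-d$. So either this order or its reverse leaves an edge set $E_0$ with

$$|E|-|E_0|\le\sum_{i\in R}\Big(r_i+\frac{m_i-d}2\Big).\tag{7}$$

The polynomials $x_a^\top x_b$ with $\{a,b\}\in E_0$ are algebraically independent. This is a standard rigidity argument (see Singer and Cucuringu 2010). Grouping the edges by their later endpoint makes the Jacobian block triangular, and each diagonal block consists of at most $d$ distinct generic rows of $X$.

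Their values at $X$ are therefore algebraically independent over $\mathbb Q$. These values lie in $k$ and, by (6), in the field generated by the $d|R|$ entries of $\tilde X$ in the rows of $R$. Lemma 3(a) now gives

$$N\le\operatorname{trdeg}_kk(\tilde X)\le d|R|-|E_0|.$$

Together with (5) and (7), this yields $\sum_{i\in R}(m_i-d-2r_i)\le0$. Hence $R=\emptyset$.

All entries of $\tilde X$ now lie in $k$, so every round $t\ge2$ is fresh. Lemma 5 at $t=T-2$ matches the columns, with signs. Lemma 6 extends this matching to all samples used in $[2,T-2]$, that is, to every sample. ∎

## C Analyses of Asynchronous Runs

Let $t\le T$, let all rounds of $I=[s+1,t-1]$ be fresh, and let $V\subseteq I$. Replace $u_r$ by a variable $v_r$ for $r\in V$, and by zero for $r\in I\setminus V$. We consider only the updates in $A_j(t)$ and those that they read directly or indirectly. Give update $(r,j)$ the linear form

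$$\ell_{r,j}(v)=\sum_{r'\in B_j(r)\cap V}v_{r'}x_{i_{r'}j}.$$

By (2) and Assumption 2, the argument of $\phi$ in this update is $\ell_{r,j}(v)$ plus a bounded function. Fix a nonzero linear form $\ell$. An update is *resonant* if $\ell_{r,j}=\rho\ell$ with $\rho\neq0$. The same definitions apply to the competitor.

**Lemma 7.** For each $r\in V$ with $r\le t-\tau-1$, we have $\tilde x_{i_r}^\top\tilde x_{i_t}=x_{i_r}^\top x_{i_t}$. Moreover, there are bounded functions $\psi_{r,j}$ and $\tilde\psi_{r,j}$ on $\mathbb R$ such that

$$\sum_jx_{i_tj}\sum_{r\in A_j(t)}\psi_{r,j}(\zeta)=\sum_j\tilde x_{i_tj}\sum_{r\in\tilde A_j(t)}\tilde\psi_{r,j}(\zeta)+\text{const},\tag{8}$$

and the following hold in each system.

(a) If $\ell_{r,j}=\rho\ell$ with $\rho\in\mathbb R$, then

$$\psi_{r,j}(\zeta)=\phi\Big(\rho\zeta+\beta-\sum_{r'\in B_j(r)}\psi_{r',j}(\zeta)\Big),$$

where the constant $\beta$ depends only on $j$ and $B_j(r)$. If $\ell_{r,j}$ is not a multiple of $\ell$, then $\psi_{r,j}$ is constant.

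(b) If no update of column $j$ with zero form reads a resonant update, then $\psi_{r,j}$ is constant for every non-resonant update of that column.

**Proof of Lemma 7:** In each system, $z_t$ is an affine function of $v$ minus a bounded weighted sum of values of $\phi$. By Lemma 3(b), the two predictions agree for all $v$. So their linear parts agree, which is the first claim, and the bounded sums differ by a constant.

Choose $e\in\ker\ell$ outside the kernels of those forms, in either system, that are not multiples of $\ell$. Choose $f$ with $\ell(f)=1$. Put $v=\Lambda e+\zeta f$, and let $\psi_{r,j}(\zeta)$ be the limit, as $\Lambda\to\infty$, of the value of $\phi$ in update $(r,j)$.

If $\ell_{r,j}$ is not a multiple of $\ell$, this limit is one of the constants $\phi(\pm\infty)$. These exist because $\phi$ is bounded and semialgebraic. Otherwise the limit exists and satisfies (a), by induction along the reading relation. Passing to the limit gives (8), and the same induction gives (b). ∎

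In particular, a column with no resonant update contributes only a constant to (8).

### C.1 Proof of Theorem 3

By Lemmas 2 and 3, at most $(n+1)d$ rounds are spoiled. So some sweep is entirely fresh. Let its subintervals be $I_1,I_2,I_3$ in order, and take $V=I_1\cup I_2$. The first claim of Lemma 7, for $r\in I_1$ and $t\in I_3$, proves (a).

Let $\xi$ be a nonzero column of either matrix. Put $\ell(v)=\sum_{r\in V}v_r\xi_{i_r}$, and choose $t\in I_3$ with $\xi_{i_t}\ne0$.

A resonant update reads a round of $I_2$, so its index is at least $\min I_2-\tau$. An update that reads it has index at least $\min I_2-2\tau$. Both therefore read all of $I_1$, which uses every sample. It follows that a resonant update with factor $\rho$ lies in a column equal to $\rho\xi$, and that every update reading it has a nonzero form. By Lemma 7, each side of (8) is a constant plus

$$\xi_{i_t}\sum\rho\,\phi\big(\rho\zeta+O(1)\big),\tag{9}$$

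where the sum runs over that system's resonant updates visible at round $t$.

The function $\phi$ is odd, analytic, semialgebraic and nonzero, so it has a fixed sign near $+\infty$ and the opposite sign near $-\infty$. Thus all terms of (9) have one sign for large positive $\zeta$ and the opposite sign for large negative $\zeta$. Hence (9) is constant only if the sum is empty.

In the system that contains $\xi$, update $\max I_2+\tau+1$ of that column is resonant and visible at round $t$. By (8), the other system also has a resonant update. This proves (b).

Finally, if the matrices $\xi\xi^\top$ are linearly independent, the $d$ columns of $X$ are nonzero and pairwise non-proportional. By (b), the columns of $\tilde X$ are $\rho_\xi\xi$, one for each column $\xi$ of $X$. Part (a) gives $\sum_\xi(\rho_\xi^2-1)\xi\xi^\top=0$, so every $\rho_\xi=\pm1$. ∎

### C.2 Proof of Theorem 4

The entries of $X$ are algebraically independent. In particular, they are nonzero with distinct absolute values, and for $a\ne b$ the $d$ ratios $x_{aj}/x_{bj}$ are distinct.

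**Lemma 8.** Suppose that all rounds of a good block are fresh, and let $a,b$ be its first two samples. Then $\tilde x_a=Px_a$ and $\tilde x_b=Px_b$ for one signed permutation matrix $P$.

**Proof of Lemma 8:** Let the block be $[s+1,t]$, so that $t=s+7\tau+4$, and take $V=I=[s+1,t-1]$. Fix a column $j$ of $X$ and a round $r_*\in[s+3\tau+2,\,t-\tau-1]$. Put $\ell=\ell_{r_*,j}$. Its support is $B_j(r_*)\cap I$, which contains $[s+1,r_*-\tau-1]$ and does not contain $r_*$.

*Step 1: one column contributes one copy of $\phi$.* Consider a column of either system whose entries are nonzero at the samples of all rounds in $I\cap[1,r_*+2\tau]$. Let $r$ be a resonant update of this column, with read set $B$.

- Since $r_*-\tau-1\in B$, we have $r\ge r_*-2\tau-1\ge s+\tau+1$. Hence $B\supseteq[1,s]$.
- The entry at round $r_*$ is nonzero and $v_{r_*}$ does not occur in $\ell$, so $r_*\notin B$. Hence $r\le r_*+\tau$ and $B\subseteq[1,r_*+2\tau]$.

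Comparing supports now gives $B=B_j(r_*)$. So all resonant updates of the column have the same read set, and hence the same function $\psi$.

Also $r\notin B$, so $v_r$ does not occur in $\ell$. It does occur in the form of any update that reads $r$. Thus no update whose form is a multiple of $\ell$, zero included, reads a resonant update. By Lemma 7, the column contributes to (8) a constant plus

$$M\,x\,\phi(\rho\zeta+\beta),\tag{10}$$

for some constant $\beta$. Here $x$ is its entry at sample $i_t$, and $M$ counts its resonant updates visible at round $t$.

*Step 2: matching the columns.* A column with a resonant update has nonzero entries at $a$ and $b$, in the ratio $x_{aj}:x_{bj}$. So in $X$ only column $j$ has one. The left side of (8) is therefore a constant plus (10), with $\rho=1$ and $x\neq0$. Moreover $M\ge1$, because $r_*\in A_j(t)$.

This function is nonconstant, so some column $l(j)$ of $\tilde X$ has a resonant update. The $d$ ratios are distinct, so $j\mapsto l(j)$ is a bijection. Consequently $l(j)$ is the only column of $\tilde X$ with this ratio, and it does not depend on $r_*$.

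*Step 3: fixing the scale.* First take $r_*=t-\tau-1$. Resonance shows that, for some $\rho\neq0$,

$$\tilde x_{i_r\,l(j)}=\rho\,x_{i_rj}\quad\text{for all }r\in[s+1,s+5\tau+2].$$

Now take $r_*=s+3\tau+2$. The last display shows that Step 1 applies to column $l(j)$. So (8) equates a nonzero multiple of $\phi(\zeta+\beta)$ with a multiple of $\phi(\rho\zeta+\tilde\beta)$ plus a constant. Lemma 4 and oddness give $|\rho|=1$. This holds for every $j$, which proves the lemma. ∎

**Proof of Theorem 4:** Delete from $G$ every edge whose block contains a spoiled round, and let $R$ be the set of samples left isolated. By Lemma 8, the rows of $\tilde X$ outside $R$ have entries in $k$. By Lemmas 2(c) and 3(a), at most $d|R|+d$ edges were deleted. Every vertex of $G$ has degree at least $4d+1$, so

$$\tfrac12(4d+1)|R|\le d|R|+d.$$

Hence $R=\emptyset$. Thus at most $d$ edges were deleted, and the remaining graph is connected.

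For each sample $i$, the signed permutation $P_i$ with $\tilde x_i=P_ix_i$ is unique, because the entries of $x_i$ have distinct nonzero absolute values. By Lemma 8, $P_a=P_b$ along every remaining edge. So all the $P_i$ coincide. ∎

## D Proof of Corollary 1

*Theorem 1.* Cut each of three equal intervals into disjoint triples of consecutive rounds. The first round of a triple is informative and uses sample $i$ with probability at least $1/n^2$. This probability is $1/n$ if $X$ has no zero entries. A Chernoff bound and a union bound over $i$ give both rates.

*Theorem 2.* By a Chernoff bound, with probability $1-o(1)$ every sample occurs at most $3d$ times and has $m_i\ge(1+\epsilon/2)d$. Call this event $\mathcal E$.

Fix $i$, and let $\pi_t$ be the conditional probability, given $i_1,\dots,i_t$, that round $t$ is counted in $r_i$. On $\mathcal E$, sample $i$ is adjacent in the sequence to at most $6d$ other samples. So:

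- $\pi_t\le(6d+1)/n$ in the at most $3d$ rounds that use $i$;
- $\pi_t\le1/n$ in the at most $18d^2$ rounds that use one of those other samples;
- $\pi_t=0$ in all remaining rounds.

Thus $\sum_t\pi_t\le39d^2/n$ on $\mathcal E$. Since $1+(e-1)\pi_t\le e^{2\pi_t}$, we have $\mathbb E\exp(r_i-2\sum_t\pi_t)\le1$. Markov's inequality gives

$$\Pr\big(\mathcal E,\ r_i\ge\epsilon d/4\big)\le\exp\big(-\epsilon d/4+78d^2/n\big)=o(1/n).$$

A union bound shows that $m_i>d+2r_i$ for all $i$ with probability $1-o(1)$.

*Theorem 3.* An interval of $\lceil n\log(6n)\rceil$ rounds misses some sample with probability at most $1/6$. So disjoint intervals of length $3\lceil n\log(6n)\rceil+6\tau+2$ are sweeps independently, each with probability at least $1/2$. A Chernoff bound gives the rate.

*Theorem 4.* A block fails to be good with probability at most $2\tau(7\tau+4)/n\le1/2$. By symmetry, the edge of a good block is a uniformly random pair of samples. The outcomes of every second block are independent. Each of these blocks therefore gives an edge leaving a fixed set of $m\le n/2$ samples with probability at least $m/(2n)$.

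Take $Cn(d+\log(n/\delta))$ such blocks, with $C$ a large absolute constant. By a Chernoff bound, at most $4d$ edges leave the set with probability at most $(\delta/(2n))^m$. Summing over the at most $n^m$ sets of each size $m$ bounds the failure probability by $\delta$. ∎
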